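\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Structural Reducibility of Recursive Control with Delay]{A Necessary and Sufficient Condition for Structural Reducibility of Lipschitz Stochastic Recursive Control Problems with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study stochastic recursive optimal control with a pointwise delay and an exponentially weighted distributed delay, for globally Lipschitz data and a compact control set. A problem is called reducible if its value function depends on the initial path only through the current state and the weighted average. The coefficients are called structurally reducible if, for every horizon, every smooth compactly supported function of the current state extends to a $C^2$ terminal reward with bounded derivatives whose problem is reducible. We prove, in any state dimension, that this holds if and only if the Hamiltonian solves an explicit linear system of first order partial differential equations (PDEs). For such coefficients we find all Lipschitz terminal rewards that give a reducible problem, and we express the value function through a problem without delay. This corrects and extends a sufficient condition of Shi and Zhang. We also prove two results on individual problems. If the state is scalar and the squared diffusion coefficient is sublinear in the pointwise delay, a reducible value function is, at each time and up to a linear term, a function of one variable. If the coefficients are autonomous and a $C^2$ terminal reward with bounded derivatives violates a compatibility condition, the best approximation of the value function through $N$ continuous time independent functionals has error of exact order $1/N$ on large balls. A consumption and portfolio problem illustrates the results.
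\end{abstract}

\maketitle

\section{Introduction}

When a controlled system reacts to its own history, its natural state is a path segment, and its Hamilton-Jacobi-Bellman (HJB) equation is posed on a function space. Many explicit solutions in economics and finance rest on a special circumstance: the value function sees the path only through the current state and one moving average. It is therefore useful to know exactly which models have this property.

Solvable problems of this kind go back to Kolmanovskii and Maizenberg \cite{KM} and Elsanosi, {\O}ksendal and Sulem \cite{EOS}. For additive costs, Larssen and Risebro \cite{LR} differentiated the HJB equation in the pointwise delay variable and arrived at a system of first order PDEs for the coefficients. They describe it as necessary and sufficient, but necessity cannot hold for an individual problem with general coefficients (Remark \ref{r:def} below). Bauer and Rieder \cite{BR} gave sufficient conditions under which a change of variables removes the delay. Chang, Pang and Yang \cite{CPY} solved a portfolio problem under a relation between its delay parameters. Federico and Tankov \cite{FT} gave sufficient conditions for finite dimensional Markovian representations of linear path functionals, and also constructed approximate ones.

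Recursive utilities \cite{DE} are described by backward stochastic differential equations (BSDEs) \cite{EPQ}. Dynamic programming for them on path spaces is developed in \cite{CW,TZ,Zh}. Shi and Zhang \cite[Theorem 2.7]{SZ} carried the argument of \cite{LR} over to recursive costs. Meng and Shi \cite{MS} treated nonsmooth value functions; they assume the reduction and refer to that theorem for conditions ensuring it.

We work with the model of \cite{SZ}, in any dimension. Let $W$ be a $k$-dimensional Brownian motion, and fix $T,\delta>0$ and $\lambda\in\R$. Put $\kappa=e^{-\lambda\delta}$ and $\mathcal C=C([-\delta,0];\R^n)$, with the supremum norm. A control starting at time $s$ is a process with values in a compact metric space $\U$, progressively measurable for the augmented filtration of $W(\cdot)-W(s)$. For $(s,\varphi)\in[0,T]\times\mathcal C$, consider on $[s,T]$ the system
\begin{equation}\label{sys}
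\left\{\begin{aligned}
\dd X&=b(t,X,X_1,X_2,u)\dd t+\sigma(t,X,X_1,X_2,u)\dd W,\\
-\dd Y&=f(t,X,X_1,X_2,Y,Z,u)\dd t-Z\cdot\dd W,\\
X_s&=\varphi,\qquad Y(T)=\Phi(X(T),X_1(T)).
\end{aligned}\right.
\end{equation}
Here $Y$ is scalar, $X_t=X(t+\cdot)\in\mathcal C$ is the path segment, and
\[
X_1(t)=\int_{-\delta}^0e^{\lambda\tau}X(t+\tau)\dd\tau,\qquad X_2(t)=X(t-\delta).
\]

{\bf Problem (P).} Maximize $Y(s)$ over all controls.

The supremum is denoted by $V(s,\varphi)$; the value function of \cite{SZ} is $-V$. We write $\xi=(x,x_1)\in\R^{2n}$ and
\[
\Pi\varphi=\Big(\varphi(0),\int_{-\delta}^0e^{\lambda\tau}\varphi(\tau)\dd\tau\Big).
\]
The pair $(T,\Phi)$ is {\it reducible} if $V(s,\varphi)=w(s,\Pi\varphi)$ on $[0,T]\times\mathcal C$ for some function $w$, called the {\it reduced value}. The same terms apply to any horizon $t_0\in(0,T]$ in place of $T$.

Theorem 2.7 of \cite{SZ} concerns $n=k=1$ and coefficients of the form
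\begin{equation}\label{affine}
b=b_1+b_2x_2,\quad f=f_1+f_2x_2,\quad\text{with }b_i,f_i,\sigma\text{ independent of }x_2.
\end{equation}
It asserts that the HJB equation has a smooth solution independent of $x_2$ if
\begin{equation}\label{old}
\psi_{x_1}+e^{\lambda\delta}(f_2-b_2\psi_x)=0\quad\text{for }\psi=b_1+e^{\lambda\delta}(x-\lambda x_1)b_2,\ \sigma,\ f_1,\ \Phi.
\end{equation}
This presupposes \eqref{affine} and gives no converse. Moreover, \eqref{old} is not sufficient in general when $f_2\ne0$ (Remark \ref{r:false}).

Our main contribution, Theorem \ref{main}, replaces \eqref{affine} and \eqref{old} by a necessary and sufficient condition. As in \cite{SZ}, the data are globally Lipschitz; our control set is compact instead of convex. A condition such as \eqref{old} leaves the profile $\Phi(\cdot,0)$ free. We prove that every smooth compactly supported profile extends to a reducible $C^2$ reward with bounded derivatives, for every horizon, if and only if the Hamiltonian solves the linear system \eqref{PDE}. We then find all reducible Lipschitz rewards and their value functions. We assume no particular dependence on $x_2$, no differentiability of the coefficients or of $V$, and no ellipticity. The change of variable in the sufficiency part follows \cite{EOS,LR,BR}. To our knowledge, the necessity part is new even for additive costs.

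The other contributions concern a single terminal reward. For $n=1$ and $|\sigma|^2=o(|x_2|)$, every reduced value has the form $v(s,x+c(s)x_1)+d(s)x_1$, however $b$ and $f$ depend on $x_2$ (Theorem \ref{ridge}). For autonomous coefficients and a $C^2$ reward with bounded derivatives that violates a compatibility condition, the optimal error of $N$ continuous time independent functionals on large balls has exact order $1/N$ (Theorem \ref{width}).

Section 2 develops the tools and proves Theorem \ref{ridge}. The main theorem occupies Section 3, and the approximation rate Section 4. Section 5 treats a financial model, and Section 6 concludes.

\section{Preliminaries and the Reduced HJB Equation}

The following assumptions hold throughout.

\smallskip
\noindent(H1) The functions $b,\sigma,f$ are continuous, and Lipschitz in $(x,x_1,x_2,y,z)$ with a constant $L$ independent of $(t,u)$.

\noindent(H2) Terminal rewards are Lipschitz on $\R^{2n}$.
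\smallskip

Let $\T$ be the set of $C^2$ functions on $\R^{2n}$ with bounded first and second derivatives. For $p\in\R^n$, symmetric $R\in\R^{n\times n}$ and $\psi\in C^2(\R^{2n})$, set
\begin{align*}
H(t,\xi,x_2,y,p,R)&=\max_{u\in\U}\Big\{b\cdot p+\tfrac12\operatorname{tr}(\sigma\sigma^\top R)+f(t,\xi,x_2,y,\sigma^\top p,u)\Big\},\\
\G[\psi](t,\xi,x_2)&=H(t,\xi,x_2,\psi,\psi_x,\psi_{xx})+(x-\lambda x_1-\kappa x_2)\cdot\psi_{x_1},
\end{align*}
where $b,\sigma$ are evaluated at $(t,\xi,x_2,u)$. The generalized HJB equation of \cite{SZ} reads
\begin{equation}\label{HJB}
w_t+\G[w(t,\cdot)](t,\xi,x_2)=0,\qquad w(T,\cdot)=\Phi.
\end{equation}
A continuous $w$ is a viscosity solution of $w_t+F=0$ if $\chi_t+F\le0$ (respectively $\ge0$) wherever $\chi\in C^{1,2}$ touches $w$ from below (respectively above) at an interior time. Here $F$ is evaluated on $\chi$.

We use the usual moment and stability estimates for SDEs and BSDEs \cite{EPQ}, together with two known lemmas. The first is \cite[Lemma 2.9 and Theorem 2.10]{Zh}, after a shift of time by $\delta$; see also \cite{CW,TZ}.

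\begin{lemma}\label{DPP}
{\bf (Dynamic Programming Principle)} The function $V(t,\cdot)$ is Lipschitz on $\mathcal C$, uniformly in $t$. For $s\le t\le T$, $V(s,\varphi)$ is the supremum of $Y(s)$ when the BSDE in \eqref{sys} is solved on $[s,t]$ with $Y(t)=V(t,X_t)$.
\end{lemma}

Next, let $a:[s,t]\to\R^n$ be deterministic and continuous. Replace $X_2$ by $a$ in \eqref{sys}, and let $\Xi=(X,X_1)$ start from $\Xi(s)=\xi$, with
\begin{equation}\label{X1}
\dd X_1(r)=\big(X(r)-\lambda X_1(r)-\kappa a(r)\big)\dd r.
\end{equation}
With $Y(t)=\psi(\Xi(t))$, this is a recursive problem without delay. Denote its value by $S^a_{s,t}\psi(\xi)$. The second lemma is the standard theory of recursive problems with continuous, Lipschitz data and no delay; see \cite{Pe} and \cite[Sections 3--5]{BL}.

\begin{lemma}\label{Peng}
Let $\psi$ be Lipschitz. Then $w(r,\xi)=S^a_{r,t}\psi(\xi)$ is continuous, and Lipschitz in $\xi$ uniformly in $r$, and $S^a_{s,t}\psi=S^a_{s,r}S^a_{r,t}\psi$ for $s\le r\le t$. Moreover, $w$ is the only viscosity solution of linear growth of
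\[
w_r+\G[w(r,\cdot)](r,\xi,a(r))=0,\qquad w(t,\cdot)=\psi.
\]
\end{lemma}

For the delayed system, \eqref{X1} holds with $a=X_2$, and $X_2$ is deterministic on $[s,s+\delta]$. Thus, if $0\le t-s\le\delta$ and $V(t,\cdot)=\psi\circ\Pi$ with $\psi$ Lipschitz, Lemma \ref{DPP} gives
\begin{equation}\label{link}
V(s,\varphi)=S^a_{s,t}\psi(\Pi\varphi),\qquad a(r)=\varphi(r-s-\delta).
\end{equation}
The data $\Pi\varphi$ and $a$ can be prescribed independently on short intervals. Indeed, for $0<h\le\delta/2$ there is a linear map $J:\R^{2n}\times C([0,h];\R^n)\to\mathcal C$, bounded uniformly in $h$, such that
\[
\Pi J(\xi,a)=\xi,\qquad J(\xi,a)(r-\delta)=a(r)\quad(0\le r\le h).
\]
To construct it, extend $a$ by a constant. Then add vector multiples of two fixed scalar functions supported in $[-\delta/2,0]$, first to adjust the endpoint and then to adjust the average.

The next lemma connects reducibility with the requirement, used in \cite{MS}, that \eqref{HJB} hold in the viscosity sense for every $x_2$.

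\begin{lemma}\label{crit}
The pair $(T,\Phi)$ is reducible if and only if a single function $w$ of linear growth is a viscosity solution of \eqref{HJB} for every $x_2\in\R^n$. In that case $w$ is the reduced value, and $w(s,\cdot)=S^a_{s,T}\Phi$ for every constant $a$.
\end{lemma}

\begin{proof}
Let $w$ be the reduced value. Then $w(t,\xi)=V(t,J(\xi,0))$ is Lipschitz in $\xi$. For constant $a$ and $t-s\le\delta/2$, apply \eqref{link} to $\varphi=J(\xi,a)$ with $h=\delta/2$. This gives $w(s,\cdot)=S^a_{s,t}w(t,\cdot)$. By Lemma \ref{Peng}, $w(s,\cdot)=S^a_{s,T}\Phi$, and $w$ solves \eqref{HJB} with $x_2=a$.

Conversely, let $w$ solve \eqref{HJB} for every $x_2$. By uniqueness, $w(s,\cdot)=S^0_{s,T}\Phi$, which is Lipschitz. The viscosity inequalities are pointwise, so $w$ also solves the equation with $x_2=a(r)$, for any continuous $a$. Hence $w(s,\cdot)=S^a_{s,t}w(t,\cdot)$. Now \eqref{link} and backward induction in steps of length $\delta$ give $V(s,\cdot)=w(s,\Pi\,\cdot)$.
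\end{proof}

We also need a short time expansion. Its proof uses the localization argument of \cite{Pe,BL}.

\begin{lemma}\label{expand}
Let $\psi\in\T$. Then
\begin{equation}\label{bound}
|S^a_{s,t}\psi(\xi)-\psi(\xi)|\le C(t-s)(1+|\xi|^2+\|a\|_\infty^2).
\end{equation}
Moreover, as $t-s\to0$, uniformly for $\xi$ and $\|a\|_\infty$ in bounded sets,
\begin{equation}\label{exp}
S^a_{s,t}\psi(\xi)=\psi(\xi)+\int_s^t\G[\psi](r,\xi,a(r))\dd r+o(t-s).
\end{equation}
\end{lemma}

\begin{proof}
Write $\G[\psi]=\max_u\Gamma(\cdot,u)$, where $\Gamma$ is obtained by omitting the maximum in $H$. The function $\Gamma$ is continuous, and $|\Gamma|\le C(1+|\xi|^2+|x_2|^2)$. Fix a control, and put $\tilde Y=Y-\psi(\Xi)$ and $\tilde Z=Z-\sigma^\top\psi_x(\Xi)$. It\^o's formula gives
\[
-\dd\tilde Y=\big[\Gamma(r,\Xi,a,u)+\Delta\big]\dd r-\tilde Z\cdot\dd W,\qquad\tilde Y(t)=0,
\]
with $|\Delta|\le L(|\tilde Y|+|\tilde Z|)$. By the standard estimates,
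\[
\sup_r\E|\tilde Y(r)|^2+\E\int_s^t|\tilde Z|^2\dd r\le C(t-s)^2(1+|\xi|^4+\|a\|_\infty^4).
\]
This proves \eqref{bound}. For bounded data it also gives $\E\int_s^t|\Delta|\dd r=O((t-s)^{3/2})$.

For bounded data we have $\E\sup_r|\Xi(r)-\xi|^4\le C(t-s)^2$. Since $\Gamma$ is uniformly continuous on compact sets and has quadratic growth,
\[
\tilde Y(s)=\E\int_s^t\Gamma(r,\xi,a(r),u(r))\dd r+o(t-s),
\]
uniformly in the control. The supremum of the expectation is the integral in \eqref{exp}, as deterministic step controls show.
\end{proof}

The last tool takes the place of differentiation in $x_2$. It extracts a first order equation from the limit $|x_2|\to\infty$, and needs no uniformity of that limit in time.

\begin{lemma}\label{slice}
Let $w$ be continuous on $[0,T]\times\R^l$, and Lipschitz in space with a constant $L_w$. Suppose that, for every $\rho\ge0$, it is a viscosity solution of
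\[
w_t+F_\rho(t,\xi,w,Dw,D^2w)=0,
\]
with $F_\rho$ continuous. Suppose also that, for $0<t<T$,
\[
\limsup_{\rho\to\infty}\rho^{-1}F_\rho(t,\xi,y,P,M)=K(t,P)
\]
is finite, independent of $(\xi,y,M)$, and continuous in $P$. Then, for almost every $t$, we have $K(t,Dw(t,\xi))=0$ at every point where $w(t,\cdot)$ is differentiable.
\end{lemma}

\begin{proof}
For $\xi_0\in\mathbb Q^l$ and rational $\varepsilon>0$, let
\[
m(t)=\min_\xi\Big\{w(t,\xi)+\frac{|\xi-\xi_0|^2}{2\varepsilon}\Big\}.
\]
Every minimizer has the form $\xi=\xi_0-\varepsilon P$ with $|P|\le2L_w$, so $m$ is continuous. If $\ell\in C^1$ touches $m$ from below at $t\in(0,T)$, then $\ell(\cdot)-|\cdot-\xi_0|^2/(2\varepsilon)$ touches $w$ from below at $(t,\xi)$, for each minimizer $\xi$. Therefore
\begin{equation}\label{touch}
\ell'(t)+F_\rho(t,\xi,w(t,\xi),P,-I/\varepsilon)\le0\qquad\text{for all }\rho\ge0.
\end{equation}
Taking $\rho=0$ gives $\ell'(t)\le C(\xi_0,\varepsilon)$. By the viscosity characterization of monotonicity, $m(t)-Ct$ is nonincreasing, so $m$ is differentiable almost everywhere. At each point of differentiability a touching function $\ell$ exists. (Both facts are in \cite[Chapter II]{BC}.) Divide \eqref{touch} by $\rho$ and let $\rho\to\infty$. Outside one null set of times, we obtain $K(t,P)\le0$ for all rational $(\xi_0,\varepsilon)$ and all minimizers.

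Fix such a time, and let $w(t,\cdot)$ have gradient $P_*$ at $\xi_*$. Choose $|\xi_0-\xi_*|\le\varepsilon^2$. Uniformly for $|P|\le2L_w$, the expression being minimized equals
\[
w(t,\xi_*)+\varepsilon\big(\tfrac12|P|^2-P_*\cdot P\big)+o(\varepsilon).
\]
Hence the minimizing $P$ tend to $P_*$ as $\varepsilon\to0$, and $K(t,P_*)\le0$. The same argument with $\max_\xi\{w(t,\xi)-|\xi-\xi_0|^2/(2\varepsilon)\}$, touched from above, gives $K(t,P_*)\ge0$.
\end{proof}

The next assumption is imposed only where stated. It holds whenever $\sigma$ is independent of $x_2$.

\smallskip
\noindent(H3) For each $t\in(0,T)$, $\max_u|\sigma(t,0,0,x_2,u)|^2=o(|x_2|)$ as $|x_2|\to\infty$.
\smallskip

For $\theta\in\R^n$, define
\[
H^\infty(t,\theta,p)=\limsup_{\rho\to\infty}\frac1\rho\max_{u\in\U}\big\{b(t,0,0,\rho\theta,u)\cdot p+f(t,0,0,\rho\theta,0,0,u)\big\}.
\]
This function is finite, convex in $p$, and Lipschitz in $p$ with constant $L|\theta|$. For fixed $(\xi,y,p,R)$, the maximum above differs from $H(t,\xi,\rho\theta,y,p,R)$ by at most $C(1+\max_u|\sigma(t,0,0,\rho\theta,u)|^2)$. Under (H3) we therefore have
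\begin{equation}\label{rec}
\limsup_{\rho\to\infty}\rho^{-1}H(t,\xi,\rho\theta,y,p,R)=H^\infty(t,\theta,p).
\end{equation}

\begin{theorem}\label{ridge}
{\bf (Form of a Reduced Value)} Let (H1)--(H3) hold, and let $(T,\Phi)$ be reducible with reduced value $w$. For each $\theta\in\R^n$ and almost every $s$,
\begin{equation}\label{first}
\kappa\,\theta\cdot w_{x_1}=H^\infty(s,\theta,w_x)\quad\text{wherever $w(s,\cdot)$ is differentiable}.
\end{equation}
If $n=1$, there are bounded functions $c,d$ on $[0,T]$ such that, everywhere,
\begin{equation}\label{form}
w(s,x,x_1)=w(s,x+c(s)x_1,0)+d(s)\cdot x_1.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{crit} and \eqref{rec}, Lemma \ref{slice} applies to \eqref{HJB} with $x_2=\rho\theta$. This proves \eqref{first}.

Let $n=1$, and fix $s$ for which \eqref{first} holds with $\theta=\pm1$. Let $A$ be the set of values of $w_x(s,\cdot)$ at points of differentiability. The convex function $H^\infty(s,1,\cdot)+H^\infty(s,-1,\cdot)$ vanishes on $A$. If $A$ has at least three points, this sum vanishes on the convex hull of $A$, so both convex summands are affine there. Hence $\kappa^{-1}H^\infty(s,1,p)=cp+d$ on $A$, for some $c,d$ with $|c|\le L/\kappa$. The last statement is also true if $A$ has one or two points.

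Thus $w_{x_1}=cw_x+d$ almost everywhere in space, which gives \eqref{form} at time $s$. Also $|d|\le L_w(1+L/\kappa)$, where $L_w$ is the Lipschitz constant of $w$ in space. Any other time is a limit of such times. Passing to a subsequence along which $(c,d)$ converges, we obtain \eqref{form} there too.
\end{proof}

\begin{remark}
Formula \eqref{form} can fail for $n=2$, with $c$ a matrix and $d$ a vector. Let superscripts denote components, and put $\theta=x_2^1-x^1$. Take $\lambda=0$, $\sigma=0$, $\U=[-1,1]$, $b=u(|\theta|,\theta)$, $f=-|\theta|$, and
\[
\Phi=\max_{\epsilon\in\{-1,1\}^2}\ell_\epsilon,\qquad\ell_\epsilon=\epsilon_1x^1+\epsilon_2x^2+\epsilon_1\epsilon_2x_1^1.
\]
Along trajectories, $\dot\ell_\epsilon+f=(u\epsilon_1-1)(|\theta|+\epsilon_1\epsilon_2\theta)\le0$, with equality for $u=\epsilon_1$. Hence $V(s,\cdot)=\Phi\circ\Pi$. But \eqref{form} would make $\epsilon_1\epsilon_2$ an affine function of $(\epsilon_1,\epsilon_2)$, which it is not.
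\end{remark}

\section{Characterization of Structurally Reducible Coefficients}

We now look for conditions on $(b,\sigma,f)$ alone. Assumption (H3) is not made in this section.

\begin{definition}\label{def}
The coefficients $(b,\sigma,f)$ are {\it structurally reducible} if, for every $t_0\in(0,T]$ and every $g\in C_c^\infty(\R^n)$, there is $\Phi\in\T$ with $\Phi(\cdot,0)=g$ such that $(t_0,\Phi)$ is reducible.
\end{definition}

\begin{remark}\label{r:def}
Some freedom in the reward is needed for a converse to hold. Take any bounded uncontrolled $b,\sigma$ satisfying (H1), and any $w(t,x)\in C_c^\infty(\R^{1+n})$. Put
\[
f=-w_t-b\cdot w_x-\tfrac12\operatorname{tr}(\sigma\sigma^\top w_{xx}),\qquad\Phi=w(T,\cdot).
\]
By Lemma \ref{crit} this problem is reducible, whatever the dependence of $b$ and $\sigma$ on $x_1,x_2$. For autonomous coefficients, a shift of time shows that the horizon $t_0=T$ suffices in Definition \ref{def}.
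\end{remark}

\begin{lemma}\label{aff}
Suppose that $x_2\mapsto H(t,0,0,x_2,y,p,R)$ is affine for all $t\in(0,T]$ and all $(y,p,R)$. Then there are continuous $c:[0,T]\to\R^{n\times n}$ and $d:[0,T]\to\R^n$ with
\begin{equation}\label{cd}
H(t,0,0,\theta,0,p,0)-H(t,0,0,0,0,p,0)=\kappa\,\theta\cdot\big(c(t)^\top p+d(t)\big).
\end{equation}
With these $c,d$, the reduced value of every reducible pair $(t_0,\Phi)$ satisfies \eqref{form} for all $s\in[0,t_0]$.
\end{lemma}

\begin{proof}
Fix $t\in(0,T]$ and $\xi=0$. If $R'\ge R$, the difference of the values of $H$ at $R'$ and at $R$ is nonnegative and affine in $x_2$. It is therefore constant in $x_2$. Take $R=0$ and $R'=\rho I$, divide by $\rho$, and let $\rho\to\infty$. We find that $\max_u\operatorname{tr}(\sigma\sigma^\top)(t,0,0,x_2,u)$ is independent of $x_2$. So (H3) holds.

By \eqref{rec}, the left side of \eqref{cd} equals $H^\infty(t,\theta,p)$. It is linear in $\theta$, and convex in $p$ for both $\theta$ and $-\theta$. Hence it is affine in $p$, which gives \eqref{cd}. Since $H$ is continuous, $c$ and $d$ are continuous and extend to $t=0$.

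Apply \eqref{first}, on the horizon $t_0$, to the coordinate vectors $\theta$. For almost every $s$ we get $w_{x_1}=c(s)^\top w_x+d(s)$ almost everywhere in space. This gives \eqref{form} for those $s$, and by continuity for all $s$.
\end{proof}

We can now state the main result. Note that $H$ is locally Lipschitz in $(x,x_1,x_2,y)$. Gradients are column vectors, and a dot denotes the time derivative.

\begin{theorem}\label{main}
{\bf (Necessary and Sufficient Condition)} Let (H1) hold. The coefficients are structurally reducible if and only if there are $c\in C^1([0,T];\R^{n\times n})$ and $d\in C^1([0,T];\R^n)$ such that, for every $(t,p,R)$ and almost every $(x,x_1,x_2,y)$,
\begin{equation}\label{PDE}
\left\{\begin{aligned}
&H_{x_2}=e^{-\lambda\delta}(c^\top p+d),\\
&H_{x_1}-c^\top H_x+H_y\,d=(\lambda I+c^\top)(c^\top p+d)-\dot c^\top p-\dot d.
\end{aligned}\right.
\end{equation}
In that case, for $t_0\in(0,T]$ and Lipschitz $\Phi$, the pair $(t_0,\Phi)$ is reducible if and only if
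\begin{equation}\label{term}
\Phi(x,x_1)=\Phi(x+c(t_0)x_1,0)+d(t_0)\cdot x_1\quad\text{for all }x,x_1.
\end{equation}
Its reduced value is then
\begin{equation}\label{value}
w(s,x,x_1)=v(s,x+c(s)x_1)+d(s)\cdot x_1.
\end{equation}
Here $v$ is the value function of the recursive problem without delay that has state $\zeta\in\R^n$, reward $\Phi(\zeta,0)$ at time $t_0$, and coefficients
\begin{equation}\label{red}
b(t,\zeta,0,0,u)+c(t)\zeta,\quad\sigma(t,\zeta,0,0,u),\quad f(t,\zeta,0,0,y,z,u)+d(t)\cdot\zeta.
\end{equation}
\end{theorem}

\begin{proof}
{\it Step 1: the integrated form of \eqref{PDE}.} For continuous $c,d$, set
\begin{align*}
F(t,x,x_1,x_2,y,p,R)&=H(t,x,x_1,x_2,y,p,R)+(x-\lambda x_1-\kappa x_2)\cdot(c^\top p+d),\\
\bar H(t,\zeta,y,p,R)&=F(t,\zeta,0,0,y,p,R).
\end{align*}
Then $\bar H$ is the Hamiltonian of \eqref{red}. For $c,d\in C^1$, system \eqref{PDE} says that $F+x_1\cdot(\dot c^\top p+\dot d)$ has zero derivative in $(x,x_1,x_2,y)$ along the directions $(0,0,\theta,0)$ and $(-c\theta,\theta,0,d\cdot\theta)$, for all $\theta\in\R^n$. So \eqref{PDE} is equivalent to the identity
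\begin{equation}\label{NF}
F(t,x,x_1,x_2,y,p,R)+x_1\cdot(\dot c^\top p+\dot d)=\bar H(t,x+cx_1,y-d\cdot x_1,p,R).
\end{equation}

{\it Step 2: structural reducibility determines $c$ and $d$.} Assume structural reducibility. Fix $t\in(0,T]$ and $g\in C_c^\infty(\R^n)$. Let $\Phi\in\T$ be an extension of $g$ with $(t,\Phi)$ reducible, and let $w$ be the reduced value. By Lemmas \ref{crit} and \ref{expand}, for every fixed $x_2$,
\begin{equation}\label{short}
w(t-\varepsilon,\xi)=\Phi(\xi)+\varepsilon\,\G[\Phi](t,\xi,x_2)+o(\varepsilon),
\end{equation}
locally uniformly in $\xi$. Hence $\G[\Phi](t,\xi,x_2)$ does not depend on $x_2$. Take $\xi=0$. The triple $(g,Dg,D^2g)(0)$ is arbitrary, so the hypothesis of Lemma \ref{aff} holds.

That lemma provides continuous $c,d$, independent of $g$ and of the horizon, for which $w$ satisfies \eqref{form} on $[0,t]$. In particular,
\[
\Phi(x,x_1)=g(x+c(t)x_1)+d(t)\cdot x_1,\qquad\G[\Phi](t,\xi,x_2)=F(t,\xi,x_2,\Phi,\Phi_x,\Phi_{xx}).
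\]

{\it Step 3: $c,d$ are $C^1$ and \eqref{NF} holds.} Fix $(x,x_1,x_2,y,p,R)$ and put $\zeta=x+c(t)x_1$. Choose $g$ with
\[
(g,Dg,D^2g)(\zeta)=(y-d(t)\cdot x_1,\,p,\,R).
\]
Let $\alpha_\varepsilon=(c(t-\varepsilon)-c(t))x_1$ and $\beta_\varepsilon=(d(t-\varepsilon)-d(t))\cdot x_1$. Both tend to zero, and neither depends on $p$. By \eqref{form},
\[
w(t-\varepsilon,x,x_1)=w(t-\varepsilon,\zeta+\alpha_\varepsilon,0)+d(t)\cdot x_1+\beta_\varepsilon.
\]
Expand both sides by \eqref{short}, using the given $x_2$ on the left and $x_2=0$ on the right. Taylor's formula for $g$ yields
\begin{equation}\label{diff}
p\cdot\alpha_\varepsilon+\beta_\varepsilon+O(|\alpha_\varepsilon|^2)=\varepsilon D+o(\varepsilon),
\end{equation}
where
\[
D=F(t,x,x_1,x_2,y,p,R)-\bar H(t,x+c(t)x_1,y-d(t)\cdot x_1,p,R).
\]
Subtract \eqref{diff} for $p=0$ from \eqref{diff} for each coordinate vector $p$. This gives $|\alpha_\varepsilon|\le C\varepsilon+C|\alpha_\varepsilon|^2$, and so $\alpha_\varepsilon=O(\varepsilon)$. The same relations now show that $\alpha_\varepsilon/\varepsilon$ and $\beta_\varepsilon/\varepsilon$ converge.

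Since $x_1$ is arbitrary, $c$ and $d$ have left derivatives on $(0,T]$, and these satisfy $-x_1\cdot(\dot c^\top p+\dot d)=D$. The quantity $D$ is continuous in $t\in[0,T]$. A continuous function with a continuous left derivative is $C^1$. Thus $c,d\in C^1([0,T])$ and \eqref{NF} holds. This proves necessity.

{\it Step 4: sufficiency and the remaining assertions.} Assume \eqref{PDE}. Its first equation shows that Lemma \ref{aff} applies, with the same $c,d$. So every reducible pair satisfies \eqref{term}.

Conversely, assume \eqref{term}, and define $w$ by \eqref{value}. Then $w$ is continuous, has linear growth, and equals $\Phi$ at time $t_0$. By the theory quoted for Lemma \ref{Peng}, $v$ is a viscosity solution of $v_t+\bar H(t,\zeta,v,v_\zeta,v_{\zeta\zeta})=0$.

Let $\chi\in C^{1,2}$ touch $w$ from one side at $(t,x,x_1)$. Since
\[
w(t,x-c(t)\theta,x_1+\theta)=w(t,x,x_1)+d(t)\cdot\theta\quad\text{for all }\theta,
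\]
we have $\chi_{x_1}=c^\top\chi_x+d$ at the contact point. The $C^{1,2}$ function
\[
\bar\chi(r,\zeta)=\chi(r,\zeta-c(r)x_1,x_1)-d(r)\cdot x_1
\]
touches $v$ from the same side at $(t,x+c(t)x_1)$. There $\bar\chi_\zeta=\chi_x$, $\bar\chi_{\zeta\zeta}=\chi_{xx}$, and $\bar\chi_t=\chi_t-x_1\cdot(\dot c^\top\chi_x+\dot d)$. By \eqref{NF}, for every $x_2$,
\[
\chi_t+\G[\chi(t,\cdot)](t,x,x_1,x_2)=\bar\chi_t+\bar H(t,x+cx_1,\bar\chi,\bar\chi_\zeta,\bar\chi_{\zeta\zeta}).
\]
The right side has the required sign. By Lemma \ref{crit}, $(t_0,\Phi)$ is reducible with reduced value $w$.

Finally, for $g\in C_c^\infty(\R^n)$, the reward $g(x+c(t_0)x_1)+d(t_0)\cdot x_1$ belongs to $\T$ and satisfies \eqref{term}. Hence the coefficients are structurally reducible.
\end{proof}

For coefficients of the form \eqref{affine}, assumption (H1) forces $b_2$ and $f_2$ to depend on $(t,u)$ only. The same is true under the standing Lipschitz assumptions of \cite{SZ}. When they do not depend on $u$, Theorem \ref{main} gives the following replacement for \eqref{old}.

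\begin{corollary}\label{cor}
Let $n=1$, and let (H1), (H2) and \eqref{affine} hold, with $b_2,f_2\in C^1([0,T])$. Put $c=e^{\lambda\delta}b_2$, $d=e^{\lambda\delta}f_2$ and $\mathcal L_t=\partial_{x_1}-c(t)\partial_x$. Suppose that, for every $(t,u)$ and almost everywhere in the other variables,
\begin{equation}\label{new}
\mathcal L_tb_1=(\lambda+c)c-\dot c,\quad\mathcal L_t\sigma=0,\quad\mathcal L_tf_1+d\,\partial_yf_1=(\lambda+c)d-\dot d.
\end{equation}
Then $(T,\Phi)$ is reducible if and only if $\mathcal L_T\Phi=d(T)$ almost everywhere, and in that case \eqref{value} holds.
\end{corollary}

\begin{proof}
For each $u$, the expression maximized in $H$ satisfies \eqref{PDE}, and hence the corresponding identity \eqref{NF}. Taking the maximum over $u$ gives \eqref{NF} for $H$.
\end{proof}

\begin{remark}\label{r:false}
If $f_2=0$ and $b_2$ is constant, then \eqref{new} together with $\mathcal L_T\Phi=0$ is exactly \eqref{old}. In general, \eqref{old} is not sufficient. Take $\lambda=0$, $b=\sigma=\Phi=-x_1$ and $f=x_2-x_1$. Then $b_2=0$, $f_2=1$, and \eqref{old} holds. The coefficient of $x_2$ in \eqref{HJB} is $1-w_{x_1}$. A smooth solution independent of $x_2$ would thus satisfy $w_{x_1}=1$, contradicting $w(T,\cdot)=-x_1$. By Lemma \ref{aff}, the problem is not reducible either.

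Viscosity solutions cannot be avoided under (H1) and (H2), as $b=\sigma=f=0$ and $\Phi=|x|$ show. By \eqref{value}, $w$ is a classical solution whenever $v$ is.
\end{remark}

\section{Optimal Approximation When the Reduction Fails}

In this section the coefficients do not depend on $t$, and $\Phi\in\T$. By Lemmas \ref{crit} and \ref{expand}, reducibility requires the compatibility condition that $\G[\Phi](\xi,x_2)$ be independent of $x_2$. When this fails, one may try other functionals of the path. Their best possible performance is
\[
e_N(M)=\inf_{\Lambda,\Psi}\ \sup_{0\le s\le T,\ \|\varphi\|\le M}|V(s,\varphi)-\Psi(s,\Lambda(\varphi))|,
\]
where $\Lambda:\mathcal C\to\R^N$ is continuous and $\Psi$ is arbitrary. This is a variant of the nonlinear width of DeVore, Howard and Micchelli \cite{DHM}, and we follow their use of the Borsuk-Ulam theorem.

\begin{theorem}\label{width}
{\bf (Exact Order of Approximation)} Let (H1) hold with autonomous coefficients, and let $\Phi\in\T$. Suppose that $\G[\Phi](\xi_0,\cdot)$ is not constant for some $\xi_0$. Then, for all sufficiently large $M$, there are $C_1,C_2>0$ such that
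\[
\frac{C_1}N\le e_N(M)\le\frac{C_2}N\qquad\text{for all }N\ge1.
\]
\end{theorem}

\begin{proof}
{\it Upper bound.} For $0<\eta\le\min(\delta,T)$, \eqref{link} and \eqref{bound} give
\[
|V(T-\eta,\varphi)-\Phi(\Pi\varphi)|\le C\eta(1+\|\varphi\|^2).
\]
Let $s\ge\eta$. By Lemma \ref{DPP} and a shift of time, $V(s-\eta,\varphi)$ is the value of \eqref{sys} on $[s,T]$ with terminal condition $V(T-\eta,X_T)$. BSDE stability and the fourth moment bound for $X$ yield
\[
|V(s-\eta,\varphi)-V(s,\varphi)|\le C\eta(1+\|\varphi\|^2).
\]
So $V(\cdot,\varphi)$ is Lipschitz, uniformly for $\|\varphi\|\le M$. Take $\Lambda(\varphi)=(V(jT/N,\varphi))_{j=1}^N$, and let $\Psi$ select the component with the nearest time.

{\it Lower bound.} Choose $\bar a,q\in\R^n$ with $\G[\Phi](\xi_0,\bar a+q)>\G[\Phi](\xi_0,\bar a-q)$. For a continuous $\varrho:[0,1]\to[0,1]$ vanishing at both endpoints, put
\[
\Gamma^\pm(\xi)=\int_0^1\G[\Phi](\xi,\bar a\pm\varrho(r)q)\dd r.
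\]
Fix $\varrho$ so close to $1$ in $L^1$ that $3\gamma:=\Gamma^+(\xi_0)-\Gamma^-(\xi_0)>0$.

Let $0<h\le\min(T,\delta/2)$ and $\eta=h/(N+1)$. For $\omega=(\omega_0,\dots,\omega_N)$ on the boundary of the cube $[-1,1]^{N+1}$, define
\[
a_\omega((j+r)\eta)=\bar a+\omega_j\varrho(r)q\quad(0\le j\le N,\ 0\le r\le1),\qquad\varphi_\omega=J(\xi_0,a_\omega).
\]
The paths $\varphi_\omega$ depend continuously on $\omega$. Their norms are bounded by some $M_0$ independent of $N$ and $h$. Let $M\ge M_0$. By \eqref{link}, autonomy and Lemma \ref{Peng},
\begin{align*}
D_j(\omega)&:=V(T-(j+1)\eta,\varphi_\omega)-V(T-j\eta,\varphi_\omega)\\
&\phantom{:}=S^{a_\omega}_{0,j\eta}\big(S^{a_\omega}_{j\eta,(j+1)\eta}\Phi\big)(\xi_0)-S^{a_\omega}_{0,j\eta}\Phi(\xi_0).
\end{align*}

Suppose that $\omega_j=\pm1$. Then $S^{a_\omega}_{j\eta,(j+1)\eta}\Phi=\Phi+\eta\Gamma_\eta^\pm$, where $\Gamma^\pm_\eta$ depends only on $\eta$ and the sign. By Lemma \ref{expand}, $|\Gamma_\eta^\pm(\xi)|\le C(1+|\xi|^2)$, and $\Gamma_\eta^\pm\to\Gamma^\pm$ locally uniformly as $\eta\to0$.

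Fix a control on $[0,j\eta]$, and consider the two BSDEs with rewards $\Phi+\eta\Gamma_\eta^\pm$ and $\Phi$. By linearization, their initial values differ by $\eta\,\E[\Theta\,\Gamma_\eta^\pm(\Xi(j\eta))]$, where
\[
\Theta=\exp\Big(\int_0^{j\eta}\big(\alpha-\tfrac12|\beta|^2\big)\dd r+\int_0^{j\eta}\beta\cdot\dd W\Big)
\]
for some adapted processes with $|\alpha|,|\beta|\le L$. We have $\E|\Theta-1|^2\le Ch$ and $\E|\Xi(j\eta)-\xi_0|^4\le Ch^2$. Hence the expectation tends to $\Gamma^\pm(\xi_0)$ as $h\to0$, uniformly in $N$, $j$, $\omega$ and the control. Taking suprema over controls, we can fix $h$, independent of $N$, such that
\[
|D_j(\omega)-\eta\Gamma^\pm(\xi_0)|\le\gamma\eta\qquad\text{whenever }\omega_j=\pm1.
\]

Given $\Lambda$, the Borsuk-Ulam theorem provides $\omega$ with $\Lambda(\varphi_\omega)=\Lambda(\varphi_{-\omega})$. Replacing $\omega$ by $-\omega$ if necessary, we may assume that $\omega_j=1$ for some $j$. Then $D_j(\omega)-D_j(-\omega)\ge\gamma\eta$. The same combination of four values of $\Psi(s,\Lambda(\varphi))$ is zero. Hence $e_N(M)\ge\gamma h/(4(N+1))$.
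\end{proof}

The functionals in the upper bound are built from $V$ itself. They show that the lower bound is sharp, but do not provide a numerical method.

\section{Application to a Consumption and Portfolio Problem with Memory}

We consider a variant of the models in \cite{CPY,SZ}, with bounded controls and a Lipschitz reward. Let $n=k=1$. An investor holds the amount $u_1$ in a risky asset and consumes at rate $u_2$, where $(u_1,u_2)$ lies in a compact set $\U\subset\R\times[0,\infty)$. Wealth and utility satisfy
\begin{equation}\label{fin}
\left\{\begin{aligned}
\dd X&=\big[r_0X+(\mu_0-r_0)u_1-u_2+\mu_1X_1+\mu_2X_2\big]\dd t+\sigma_0u_1\dd W,\\
-\dd Y&=\big[\Upsilon(u_2)-\beta Y-\vartheta|Z|+\nu_1X_1+\nu_2X_2\big]\dd t-Z\dd W,
\end{aligned}\right.
\end{equation}
with $Y(T)=\Phi(X(T),X_1(T))$. The function $\Upsilon$ is continuous and the parameters are constant. The term $\vartheta|Z|$ models aversion to ambiguity \cite{CE}, and $\nu_1,\nu_2$ describe the effect of past wealth on utility. For this model a single reward is enough to force \eqref{PDE}.

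\begin{theorem}
Let $\Phi$ be Lipschitz, with $\Phi(\cdot,0)$ not affine. Put $c=e^{\lambda\delta}\mu_2$ and $d=e^{\lambda\delta}\nu_2$. For \eqref{fin}, the pair $(T,\Phi)$ is reducible if and only if
\begin{equation}\label{par}
\mu_1=c(r_0+\lambda+c),\quad\nu_1=d(\beta+\lambda+c),\quad\Phi(x,x_1)=\Phi(x+cx_1,0)+d\,x_1.
\end{equation}
In that case the reduced value is given by \eqref{value}.
\end{theorem}

\begin{proof}
Put $A=\mu_1-c(r_0+\lambda+c)$ and $B=\nu_1-d(\beta+\lambda+c)$. With $F$ and $\bar H$ as in the proof of Theorem \ref{main}, substitution gives
\begin{equation}\label{AB}
F(x,x_1,x_2,y,p,R)=\bar H(x+cx_1,y-d\,x_1,p,R)+x_1(Ap+B).
\end{equation}
So \eqref{par} implies \eqref{NF} and \eqref{term}, which proves sufficiency.

Conversely, let $w$ be the reduced value. Lemma \ref{aff} gives $w=v(t,x+cx_1)+d\,x_1$, where $v(t,\zeta)=w(t,\zeta,0)$. If $\chi$ touches $v$ at $(t,\zeta)$, then $\chi(t,x+cx_1)+d\,x_1$ touches $w$ from the same side at $(t,\zeta-c\rho,\rho)$, for every $\rho$. By Lemma \ref{crit} and \eqref{AB}, $v$ is a viscosity solution of
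\[
v_t+\bar H(\zeta,v,v_\zeta,v_{\zeta\zeta})+\rho(Av_\zeta+B)=0\qquad\text{for every }\rho\ge0.
\]
By Lemma \ref{slice}, for almost every $t$ we have $Av_\zeta+B=0$ almost everywhere. If $A\ne0$, then $v(t,\cdot)$ is affine for those $t$. By continuity so is $v(T,\cdot)=\Phi(\cdot,0)$, a contradiction. Hence $A=B=0$, and \eqref{par} follows.
\end{proof}

The first relation in \eqref{par} is the one imposed in \cite{CPY,SZ} to obtain explicit solutions. In the present model it is necessary, whatever form the reduced value might have. Suppose finally that $\mu_2\ne0$, and that $\Phi\in\T$ depends only on $x$ and is not affine. The coefficient of $x_2$ in $\G[\Phi]$ is then $\mu_2\Phi_x+\nu_2$, which does not vanish identically. By Theorem \ref{width}, $e_N(M)$ has exact order $1/N$ for large $M$.

\section{Conclusion}

For globally Lipschitz coefficients and a compact control set, structural reducibility is equivalent to the linear system \eqref{PDE}. Under that system the reducible rewards are exactly those in \eqref{term}, and the value is computed from an $n$-dimensional problem without delay. Individual problems can be reducible without \eqref{PDE}. In the scalar case, under (H3), their values still have the form \eqref{form}.

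We do not know whether (H3) can be removed from the scalar statement of Theorem \ref{ridge}. We have also not treated coefficients such as $b_2(x,x_1)x_2$ with nonconstant $b_2$, which are not globally Lipschitz and would call for a nonlinear change of variables.

\end{document}
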